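# The Sketch Residual Determines the Complexity of Every Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** The SAGD method of Bibi et al. draws its batch from a mixture of single indices and minibatches. The mixture is tuned by minimizing an upper bound built on a constant called the sketch residual. We ask whether this constant belongs to one analysis or measures the sampling itself. We show that it measures the sampling, once the weights are optimized and consecutive batches are pooled. Let $\rho_t$ be the best sketch residual of $t$ pooled batches. For every distribution over batches, the optimal number of iterations for smooth, $\mu$-strongly convex finite sums is, up to logarithms, the time needed to see all the data plus $\max_t (t+1)\sqrt{\rho_t/\mu}$. The lower bound holds for all randomized methods, and an accelerated multilevel method attains it. For the SAGD sampling we obtain a closed formula with unequal smoothness constants. We also give two samplings that hit every set of indices equally often, up to constants, and whose complexities differ polynomially.

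## 1 Introduction

Fitting a model to $n\ge2$ data points commonly leads to the problem

$$\min_{x\in\mathbb R^d} f(x)=\frac1n\sum_{i=1}^n f_i(x).\tag{1}$$

We assume that each $f_i$ is convex and $L_i$-smooth and that $f$ is $\mu$-strongly convex. Write $x^*$ for the minimizer, $f^*=f(x^*)$, $\bar L=\frac1n\sum_iL_i$ and $\kappa=\bar L/\mu$.

**Variance-reduced methods.** SAGA [2] and SVRG [3] solve (1) at a linear rate while looking at one component per iteration. JacSketch [4] replaces the single index by a random set $S\subseteq[n]$, called a *sampling*, and bounds the complexity through the *sketch residual* of $S$. Bibi et al. [1] apply this bound to a mixture of single indices and minibatches, and find that a nontrivial mixture minimizes it. Katyusha [5] and its loopless version [6] add acceleration. The best guarantee we know for general samplings is that of Qian, Qu and Richtárik [7], which also uses occasional full gradients.

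**Lower bounds.** Known lower bounds cover one random index per iteration [8], freely chosen indices [9], and one index together with a coin for the full gradient [10]. Others depend on the depth and size of a parallel computation [11]. We know of none that determines the complexity of a general sampling. The instances of [8–10] delay progress until the right component is queried. Section 5 shows that hitting probabilities of this kind cannot give the general answer.

**Contributions.** We determine the optimal complexity of every sampling up to logarithmic factors. Theorem 1 treats the sampling of [1]. Theorem 2 gives a method for an arbitrary sampling. Theorem 3, the main result, is the matching lower bound. Its proof turns a dual certificate for the sketch residual into a hard least-squares problem on a tensor space.

Several tools are borrowed. The method combines the momentum of [5, 6], the nested reference points of Zhou, Xu and Gu [12], and the debiasing of Rhee and Glynn [13]. Chen, Valiant and Valiant [14] studied worst-case linear estimation of a mean from a random subset. The hard instance is a tensor version of Nesterov's tridiagonal quadratic [15]. The passage to all methods follows the idea of the block Krylov reduction of Chewi et al. [16].

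## 2 Optimal complexity of the SAGD sampling

Let $S$ be a sampling with $\mathbb P(i\in S)>0$ for all $i$, and let $S_1,S_2,\dots$ be independent copies. In iteration $k$, a *method* chooses some points and then receives $f_i$ and $\nabla f_i$ at these points for all $i\in S_k$. Its choices may depend on earlier answers, on random bits, and on all the sets, including future ones. The number of points per iteration may have any bound that is independent of $d$.

Let $K(\epsilon)$ be the least number of iterations in which some method, on every instance with the given constants, outputs $\hat x$ satisfying

$$f(\hat x)-f^*\le\epsilon\,(f(x^0)-f^*)\quad\text{with probability at least }1/2.$$

The sampling of [1] is a uniform $\tau$-subset with probability $q$ and a uniform single index otherwise. Order the constants as $L_1\ge\dots\ge L_n$ and put

$$\Lambda_m=\frac1n\sum_{i\le m}L_i,\qquad h_m=\mathbb P(S\cap[m]\ne\emptyset),\qquad H=\max_{1\le m\le n}\frac{\sqrt{\Lambda_m}}{h_m}.$$

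For this sampling $h_m\asymp m/n+q\min\{1,m\tau/n\}$, where $\asymp$ means equality up to absolute constants.

**Theorem 1.** *Assume $L_i\ge16\mu$ for all $i$, and $\epsilon<\min\{1/(2n),1/(900\kappa)\}$. There are absolute constants $c,C>0$ such that, for all $(q,\tau)$,*

$$c\left(\frac1{h_1}+\frac H{\sqrt\mu}\right)\le K(\epsilon)\le C\left(\frac1{h_1}+\frac H{\sqrt\mu}\right)\log^2 n\,\log\frac1\epsilon .$$

All proofs are in the appendix. The expected batch size is $nh_1$, and $nh_1H\ge\sqrt{nL_1}$ with equality at $q=0$. So no mixture lowers the leading term of the optimal total complexity, apart from logarithms. When all $L_i=L$,

$$H\asymp\sqrt L\,\min\left\{\sqrt n,\ \frac1{\sqrt q}+\frac{\sqrt n}{q\tau}\right\}.$$

This term then has linear speedup in the expected batch size exactly when $q\tau^2=O(n)$.

For example, $\tau=n^{2/3}$ and $q=n^{-1/3}$ give the leading term $n^{1/6}\sqrt\kappa$. For this sampling, the worst-case guarantee of [7] is at best of order $\sqrt{\kappa/p}$ steps, where $p$ is its probability of computing a full gradient. A full gradient takes $\Omega(n^{2/3})$ iterations here. That guarantee therefore amounts to $\Omega(n^{1/3}\sqrt\kappa)$ iterations for every $p$.

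## 3 Optimal complexity of an arbitrary sampling

Let $U_t=S_1\cup\dots\cup S_t$, with $U_0=\emptyset$, and let $T_{\rm cov}=\mathbb E\min\{t:U_t=[n]\}$. A *weight rule* assigns to each $U\subseteq[n]$ a vector $\theta_U\in\mathbb R^n$ supported on $U$. Let $e$ be the all-ones vector and $\mathbf L=\mathrm{Diag}(L_1,\dots,L_n)$. Define the *pooled sketch residual* $\rho_t$ and the constant $\Gamma$ by

$$\rho_t=\min_\theta\frac1n\lambda_{\max}\Big(\mathbf L^{1/2}\,\mathbb E\big[(\theta_{U_t}-e)(\theta_{U_t}-e)^\top\big]\,\mathbf L^{1/2}\Big),\qquad \Gamma=\max_{t\ge0}\,(t+1)\sqrt{\rho_t}.\tag{2}$$

Suppose that $t=1$, that all $L_i=L$, and that $\theta$ is the bias-correcting weight of [1]. Then the minimized expression is $L\rho/n$, where $\rho$ is the sketch residual used there. In general $\rho_0=\bar L$ and $\rho_t\le\bar L\,\mathbb P(U_t\ne[n])$. Hence the maximum in (2) is attained, and $\Gamma^2\ge\bar L$.

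Call a tuple $a=(a_1,\dots,a_n)$ of vectors in a Euclidean space a *field*, and write

$$\bar a=\frac1n\sum_ia_i,\qquad |a|^2=\frac1n\sum_i\frac{\|a_i\|^2}{L_i}.$$

By Cauchy–Schwarz, $\|\bar a\|^2\le\bar L|a|^2$. An optimal rule in (2) gives the estimate $\frac1n\sum_i(\theta_{U_t})_ia_i$ of $\bar a$, whose mean squared error is at most $\rho_t|a|^2$. Denote this estimate by $\hat a_m$ when $t=2^m$.

The routine $\mathrm{Est}_j$ draws $m\ge1$ with probability $2\cdot3^{-m}$, uses $2^{j+m}$ new iterations, and returns

$$\hat a_j+\tfrac12\,3^m\,(\hat a_{j+m}-\hat a_{j+m-1}).\tag{3}$$

Applied to the field $a_i=\nabla f_i(y)-\nabla f_i(y')$, it estimates $\nabla f(y)-\nabla f(y')$.

**Algorithm 1** (accelerated method with pooled batches).

*Parameters.* Set

- $J=\lceil\log_2(2T_{\rm cov})\rceil$, $M=1800J\Gamma^2$ and $\nu=\min\{2^{-J-1},\sqrt{\mu/(2M)}\}$;
- $\lambda=3\nu/2$, $\lambda_j=(2^{-j}-\nu)/(2J)$ for $1\le j\le J$, and $\lambda_0=1-\lambda-\sum_{j\ge1}\lambda_j$;
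- $\pi_j=2^{-j-1}$ for $0\le j<J$, and $\pi_J=2^{-J}$.

*Initialization.* Set $z=w_0=\dots=w_J=x^0$, $c_0=\dots=c_{J-1}=0$ and $c_J=\nabla f(x^0)$. Full gradients are computed by waiting until every index has appeared.

*One step.*

1. Set $x=\lambda z+\sum_{j=0}^J\lambda_jw_j$. Write $y_0=x$ and $y_j=w_j$ for $j\ge1$. Draw $\ell\sim\pi$.
2. If $\ell<J$, use one call of $\mathrm{Est}_\ell$ to get estimates $\xi$ of $\nabla f(y_\ell)-\nabla f(y_{\ell+1})$ and $\xi'$ of $\nabla f(w_0)-\nabla f(w_{\ell+1})$. Set $g=\sum_jc_j+(\xi-c_\ell)/\pi_\ell$.
3. If $\ell=J$, set $\xi'=\nabla f(w_0)$ and $g=\sum_jc_j$.
4. If $\ell\ge1$, set $w_1,\dots,w_\ell\leftarrow w_0$, then $c_1,\dots,c_{\ell-1}\leftarrow0$ and $c_\ell\leftarrow\xi'$.
5. Set $z^+=(M\lambda z+\mu x-g)/(M\lambda+\mu)$, then $w_0\leftarrow x+\lambda(z^+-z)$ and $z\leftarrow z^+$.

**Theorem 2.** *Algorithm 1 queries at most three points per iteration and uses at most $3J$ iterations per step in expectation. After $k$ steps,*

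$$\mathbb E[f(w_0)-f^*]\le3(1-\nu)^k(f(x^0)-f^*).$$

*Consequently, for $\epsilon\le1/2$,*

$$K(\epsilon)=O\left(\Big(J\,T_{\rm cov}+J^{3/2}\frac\Gamma{\sqrt\mu}\Big)\log\frac1\epsilon\right).$$

## 4 Theoretical analysis

We now show that $\Gamma$ limits every method. For a field $a$, let

$$R_t(a)=\mathbb E\,\mathrm{dist}^2\big(\bar a,\ \mathrm{span}\{a_i:i\in U_t\}\big).$$

**Lemma 1.** $\rho_t=\max_{|a|\le1}R_t(a)$.

For a maximizing field, the sample may miss only a tiny fraction of $\bar a$. We need a constant fraction, which is available at a suitable time scale.

**Lemma 2.** *There are an integer $t\ge0$ and a field with $|a|\le1$ such that $R_t(a)\ge\|\bar a\|^2/8$ and $(t+1)\|\bar a\|\ge\Gamma/3$.*

Next we build a problem in which the direction $v=\bar a/\|\bar a\|$ has to be recovered many times in succession. For a given instance, let $\mathcal K_0=\{0\}$, and let $\mathcal K_k$ be the span of $\mathcal K_{k-1}$ and all $\nabla f_i(x)$ with $x\in\mathcal K_{k-1}$ and $i\in S_k$. For a field in a space $E$, put $W^0_{j,k}=\mathbb R$ and

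$$W^r_{j,k}=\mathrm{span}\{a_{i_1}\otimes\dots\otimes a_{i_r}:\ i_l\in S_{k_l},\ j<k_1<\dots<k_r\le k\}\subseteq E^{\otimes r}.$$

We write $P_W$ for the orthogonal projection onto $W$.

**Lemma 3.** *Suppose that $|a|\le1$ and $\bar a\ne0$, and that $L_i\ge16\mu$ and $\|a_i\|\le L_i/(4\sqrt\mu)$ for all $i$. There is $0<\phi\le4\sqrt\mu/\|\bar a\|$ such that, for every $T\ge1$, some quadratic instance of (1) on $E\oplus E^{\otimes2}\oplus\dots\oplus E^{\otimes T}$ has these properties:*

- *$f(0)-f^*\le\bar L/8$;*
- *the last block of $x^*$ is $e^{-\phi T}v^{\otimes T}$;*
- *for every $K$, the last block of every vector in $\mathcal K_K$ lies in $W^T_{0,K}$.*

**Lemma 4.** *If $\bar a\neq0$ and $R_t(a)\ge\|\bar a\|^2/16$, then*

$$\mathbb E\|P_{W^T_{0,K}}v^{\otimes T}\|^2\le2^{K/(t+1)}(31/32)^T.$$

The last lemma removes the restriction to the subspaces $\mathcal K_k$.

**Lemma 5.** *Suppose a quadratic instance has $\mathrm{dist}^2(x^*,\mathcal K_K)\ge\sigma^2$ with probability at least $3/4$. Fix a method that starts at $0$ and uses $K$ iterations. Then there is an instance with the same $L_i$, $\mu$ and $f(0)-f^*$ on which $\|\hat x-x^*\|^2\ge\sigma^2/2$ with probability greater than $1/2$.*

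**Theorem 3.** *Let $S$ be any sampling, and assume $L_i\ge16\mu$ for all $i$.*

*(a) If $\epsilon<1/(2n)$, then $K(\epsilon)\ge T_{\rm cov}/4$.*

*(b) If $\Gamma/\sqrt\mu\ge2400\,T_{\rm cov}$, then*

$$K(\epsilon)\ge\frac{\Gamma}{704\sqrt\mu}\log\frac1{300\kappa\epsilon}.$$

*In particular, $K(\epsilon)=\Omega(T_{\rm cov}+\Gamma/\sqrt\mu)$ whenever $\epsilon<\min\{1/(2n),1/(900\kappa)\}$.*

**Discussion.** In the badly conditioned case (b), Theorems 2 and 3 agree at high accuracy up to a factor $O(J^{3/2})$. This includes the dependence on $\epsilon$. Definition (2) concerns only linear estimation of a mean with weights that ignore the data. Nevertheless, unlimited memory, adaptive weights and additional query points can gain at most this factor over Algorithm 1.

## 5 Stored versus fresh minibatches

For nonempty $G\subseteq[n]$, let $h(G)=\mathbb P(S\cap G\ne\emptyset)$. Theorem 1 involves only such hitting probabilities, so one might expect them to suffice for every sampling. They do not.

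Let $b\ge2$ be an integer, and set $n=8b^4$, $P=\lceil\log_2n\rceil+2$ and $L_i=L$. Store $P$ partitions of $[n]$, each with $n/b$ cells, some of which may be empty. Consider two samplings that both return $[n]$ with probability $1/(2b)$. Otherwise $S$ returns a uniformly chosen stored cell, while $S'$ returns a fresh uniform $b$-subset.

**Theorem 4.** *The samplings $S$ and $S'$ have the same inclusion probabilities. For suitable partitions, their hitting probabilities agree up to absolute constants for every $G$, and yet*

$$\Gamma(S')=O(\sqrt L),\qquad\Gamma(S)\ge\tfrac18\sqrt{Lb/P}.$$

For small $\mu$, every method that uses the stored minibatches is therefore slower than Algorithm 1 with fresh ones. The ratio is at least $n^{1/8}$, up to logarithms.

## 6 Conclusion

After optimizing the weights and pooling batches, the sketch residual determines the optimal complexity of any sampling up to logarithms. This is a statement about oracle complexity. The optimal weights solve a convex program that can be exponentially large, and the hard instances have high dimension.

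Two questions remain open. One is whether the factor $J^{3/2}$ can be removed. The other is whether the same rate is possible with one query point per iteration, as in SAGD, instead of three.

## Appendix

### A Proof of Theorem 1

For the SAGD sampling, $1/h_1\le T_{\rm cov}\le1+(1+\log n)/h_1$ and $h_1\ge1/n$. Thus $J=O(\log n)$. By Theorems 2 and 3, it suffices to prove

$$H/3\le\Gamma\le216H.\tag{4}$$

We prove this for every permutation-invariant sampling.

*Lower bound.* Take the scalar field with $a_i=L_i/\sqrt{\Lambda_m}$ for $i\le m$ and $a_i=0$ otherwise. Lemma 1 gives $\rho_t\ge\Lambda_m(1-h_m)^t$. The choice $t=\lfloor1/(2h_m)\rfloor$ yields $\Gamma\ge\sqrt{\Lambda_m}/(3h_m)$.

*Upper bound.* Take $a$ and $t$ from Lemma 2. If $t=0$, then $\Gamma\le3\sqrt{\bar L}\le3H$. Otherwise let $m\in\{0,\dots,n\}$ be largest with $th_m\le4$, where $h_0=\Lambda_0=0$. If $m=n$, then $\|\bar a\|\le\sqrt{\Lambda_n}\le4H/t$, which suffices.

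Assume $m<n$. Given $b=|U_t|\ge1$, the set $U_t$ is a uniform $b$-subset. The estimate $\frac1b\sum_{i\in U_t,\,i>m}a_i$ has conditional squared bias plus variance at most

$$\Lambda_m+\frac{n-b}{b(n-1)}L_{m+1}.\tag{5}$$

We claim that, with probability at least $15/16$, we have $b\ge1$ and (5) is at most $80H^2/t^2$.

If $m\ge1$, then $U_t$ misses $[m+1]$ with probability at most $e^{-4}$. Given $b\le n/(2m+2)$, it misses this set with probability at least $1/2$. So $\mathbb P(b\le n/(2m+2))\le2e^{-4}<1/16$. Outside this event, (5) is at most $\Lambda_m+2\Lambda_{m+1}\le5\Lambda_m\le80H^2/t^2$.

If $m=0$, Markov's inequality gives $1-b/n\le16e^{-th_1}\le1/2$ with probability at least $15/16$. Then (5) is at most $4\Lambda_1(1-b/n)\le64H^2h_1^2e^{-th_1}\le80H^2/t^2$.

The claim gives

$$\|\bar a\|^2/8\le R_t(a)\le\|\bar a\|^2/16+80H^2/t^2.$$

Hence $t\|\bar a\|\le36H$ and $\Gamma\le216H$. ∎

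### B Proof of Theorem 2

**The estimator.** The $L^2$ error of $\hat a_m$ is at most $2^{-m}\Gamma|a|$. So the expectation of (3) is an absolutely convergent telescoping series with sum $\bar a$. The correction term in (3) has second moment at most

$$\sum_{m\ge1}\tfrac12\,3^m\cdot9\cdot4^{-j-m}\,\Gamma^2|a|^2=13.5\cdot4^{-j}\Gamma^2|a|^2.$$

Since $(1+\sqrt{13.5})^2<22$, the routine $\mathrm{Est}_j$ has variance at most $22\cdot4^{-j}\Gamma^2|a|^2$. It uses $4\cdot2^j$ iterations in expectation. One step therefore uses at most $2J+2^{-J}T_{\rm cov}\le3J$ iterations in expectation. Its only query points are $y_\ell$, $w_{\ell+1}$ and $w_0$.

**The variance.** Condition on the state before a step, and mark new values with $+$. Put $F=f-f^*$ and

$$D_j=f(w_j)-f(x)-\langle\nabla f(x),w_j-x\rangle,\qquad\mathcal D=\sum_{j=0}^J2^{-j}D_j,$$

$$\mathcal E_j=\|\nabla f(y_j)-\nabla f(y_{j+1})-c_j\|^2,\qquad\mathcal Q=\sum_{j=1}^{J-1}4^{j+1}\mathcal E_j.$$

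Convexity and smoothness of the components give $|(\nabla f_i(w_j)-\nabla f_i(x))_i|^2\le2D_j$. Hence

$$|(\nabla f_i(w_j)-\nabla f_i(w_k))_i|^2\le4(D_j+D_k).$$

Since $c_0=0$, we also have $\mathcal E_0\le2\bar LD_1\le2\Gamma^2D_1$.

Because $c_J=\nabla f(w_J)$, telescoping gives $\mathbb Eg=\nabla f(x)$. The variance $V$ of $g$ is at most $\mathbb E\|g-\sum_jc_j\|^2$, so

$$V\le92\Gamma^2D_1+\sum_{j=1}^{J-1}\Big[2^{j+1}\mathcal E_j+176\,\Gamma^22^{-j}(D_j+D_{j+1})\Big]\le2\sum_{j=1}^{J-1}2^j\mathcal E_j+528\,\Gamma^2\mathcal D.$$

Let $1\le j<J$. The error $\mathcal E_j$ is unchanged if $\ell<j$ and becomes zero if $\ell>j$. If $\ell=j$, its new mean is at most $88\cdot4^{-j}\Gamma^2(D_0+D_{j+1})$. Since $\mathbb P(\ell\ge j)=2^{-j}$,

$$\mathbb E\mathcal Q^+\le\mathcal Q-4\sum_{j=1}^{J-1}2^j\mathcal E_j+352\,\Gamma^2\mathcal D.$$

Adding the two bounds gives

$$V+\mathbb E\mathcal Q^+\le(1-\nu)\mathcal Q+880\,\Gamma^2\mathcal D.\tag{6}$$

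**The accelerated step.** The point $z^+$ minimizes $\langle g,u\rangle+\frac\mu2\|u-x\|^2+\frac{M\lambda}2\|u-z\|^2$ over $u$. Compare its value with that at $x^*$, multiply by $\lambda$, and add the $\bar L$-smoothness bound for $f(w_0^+)$. With $B=(M\lambda^2+\mu\lambda)/2$, this gives

$$\begin{aligned}f(w_0^+)+B\|z^+-x^*\|^2\le{}&f(x)+\lambda\langle g,x^*-z\rangle+\tfrac{\mu\lambda}2\|x-x^*\|^2+\tfrac{M\lambda^2}2\|z-x^*\|^2\\&+\lambda\langle\nabla f(x)-g,z^+-z\rangle-\tfrac{(M-\bar L)\lambda^2}2\|z^+-z\|^2.\end{aligned}$$

The last line is at most $\|g-\nabla f(x)\|^2/(2(M-\bar L))$, and $2(M-\bar L)\ge3520J\Gamma^2$. Take expectations, and use strong convexity together with $\lambda(x-z)=\sum_j\lambda_j(w_j-x)$. We get

$$\mathbb E\big[F(w_0^+)+B\|z^+-x^*\|^2\big]\le\sum_{j=0}^J\lambda_j\big(F(w_j)-D_j\big)+\frac{M\lambda^2}2\|z-x^*\|^2+\frac V{3520J\Gamma^2}.\tag{7}$$

**The Lyapunov function.** Let

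$$\Psi=F(w_0)+\frac1{2J}\sum_{j=1}^JF(w_j)+B\|z-x^*\|^2+\frac{\mathcal Q}{3520J\Gamma^2}.$$

We bound $\mathbb E\Psi^+$ by (6) and (7), term by term.

- We have $\lambda_0=1-\nu-(1-2^{-J})/(2J)\ge1/4$, and $\lambda_j\ge2^{-j}/(4J)$ for all $j$. So the terms $-\lambda_jD_j$ absorb the $\mathcal D$ term from (6).
- For $j\ge1$, $\mathbb EF(w_j^+)=(1-2^{-j})F(w_j)+2^{-j}F(w_0)$. So each $F(w_j)$, $j\ge0$, receives exactly $1-\nu$ times its coefficient in $\Psi$.
- The bounds $\nu^2\le\mu/(2M)$ and $\nu\le1/4$ give $M\lambda^2/2\le(1-\nu)B$.

Thus $\mathbb E\Psi^+\le(1-\nu)\Psi$. Initially $\mathcal Q=0$, and $B\le3\mu/4$, so $\Psi\le3F(x^0)$.

Finally, run $k=\lceil\nu^{-1}\log(12/\epsilon)\rceil$ steps, stopping early if they would need more than $4(T_{\rm cov}+3Jk)$ iterations. By Markov's inequality, early stopping and insufficient accuracy each have probability at most $1/4$. Since $\nu^{-1}\le8T_{\rm cov}+60\Gamma\sqrt{J/\mu}$, the bound on $K(\epsilon)$ follows. ∎

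### C Proof of Theorem 3

**(a)** On $\mathbb R^n$, take $f_i(x)=\frac\mu2\|x\|^2-\mu\sqrt n\,x_i$. Then $x^*=e/\sqrt n$ and $f(0)-f^*=\mu/2$. Vectors in $\mathcal K_K$ are supported on $U_K$.

Splitting time into blocks of length $K$ shows that $\mathbb P(U_K=[n])\le K/T_{\rm cov}$. If $K\le T_{\rm cov}/4$, Lemma 5 therefore applies with $\sigma^2=1/n$. The relative error is then at least $1/(2n)$ with probability greater than $1/2$.

**(b)** Take $a$ and $t$ from Lemma 2. Then $\mathbb P(U_t\ne[n])\ge1/8$, so $t+1\le8T_{\rm cov}$. It follows that $\|\bar a\|\ge\Gamma/(24T_{\rm cov})\ge100\sqrt\mu$.

Replace $a_i$ by zero whenever $\|a_i\|>L_i/(4\sqrt\mu)$. Each removed vector has $\|a_i\|\le4\sqrt\mu\,\|a_i\|^2/L_i$. So the mean moves by at most $4\sqrt\mu\le\|\bar a\|/25$. The sampled spans only shrink, so $\sqrt{R_t}$ decreases by at most the same amount. The new field satisfies the hypotheses of Lemma 3, and also

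$$R_t(a)\ge\|\bar a\|^2/16,\qquad\|\bar a\|\ge96\sqrt\mu,\qquad(t+1)\|\bar a\|\ge\Gamma/4.$$

In particular, $\phi\le1/24$ and $\phi/(t+1)\le16\sqrt\mu/\Gamma$.

Let $K=K(\epsilon)$ and $T=\lceil22(K/(t+1)+3)\rceil$. Since $(31/32)^{22}<1/2$, the expectation in Lemma 4 is at most $1/8$. By Markov's inequality, the instance of Lemma 3 has $\mathrm{dist}^2(x^*,\mathcal K_K)\ge e^{-2\phi T}/2$ with probability at least $3/4$.

Lemma 5 and strong convexity now give an instance with $f(\hat x)-f^*\ge\mu e^{-2\phi T}/8$ with probability greater than $1/2$. Its initial gap is at most $\bar L/8$, so $\epsilon\ge e^{-2\phi T}/\kappa$. Therefore

$$\log\frac1{\kappa\epsilon}\le2\phi T\le\frac{704\sqrt\mu}\Gamma K+\frac{134}{24}.$$

The claim follows from $e^{134/24}<300$. For the last statement of the theorem, use (b) when its hypothesis holds and (a) otherwise. ∎

### D Proof of Theorem 4

Put $N=n/b=8b^3$ and $q=1/(2b)$. Both samplings include each index with probability $q+(1-q)/N$. For $S'$, we have $h(G)\asymp q+\min\{1,|G|/N\}$. So (4) gives $\Gamma(S')=O(\sqrt L)$.

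**Hitting probabilities of $S$.** A union bound gives $h(G)\le q+\min\{1,|G|/N\}$. For the converse we use the standard expansion argument. Define the partitions by independent uniform maps $\sigma_1,\dots,\sigma_P:[n]\to[N]$.

Fix $G$ of size $m\le N/16$, and reveal the $Pm$ labels $(j,\sigma_j(i))$, $i\in G$, one at a time. Each repeats an earlier label with conditional probability at most $1/16$. The probability of at least $Pm/2$ repeats is thus at most $2^{Pm}16^{-Pm/2}\le(4n)^{-m}$. The sum over all such $G$ is below $1$.

So for some choice of maps, every such $G$ meets at least $Pm/2$ of the $PN$ cells. By monotonicity in $G$, we get $h(G)\asymp q+\min\{1,|G|/N\}$ for all $G$.

**Residual of $S$.** Take orthonormal vectors $e_0$ and $e_{j,c}$, and set

$$a_i=\sqrt{\frac L{2P}}\Big(\frac{e_0}{\sqrt b}+\sum_{j=1}^Pe_{j,\sigma_j(i)}\Big).$$

Then $|a|\le1$. With probability at least $1/2$, all of the first $b$ draws are cells. Condition on this event. Two drawn cells intersect with probability at most $n/N^2=1/(8b^2)$, and $\mathbb E|U_b|\le b^2$. So with conditional probability at least $7/8$, the drawn cells are pairwise disjoint and $|U_b|\le n/2$.

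In that case let $y=e_0-b^{-1/2}\sum e_{j,c}$, summed over the distinct drawn labels. Then $\|y\|^2\le2$. Moreover $\langle y,a_i\rangle$ is $0$ for $i\in U_b$ and $\sqrt{L/(2Pb)}$ for all other $i$. So the squared distance from $\bar a$ to the sampled span is at least $L/(16Pb)$. Lemma 1 gives $\rho_b\ge L/(64Pb)$, and hence $\Gamma(S)\ge\frac18\sqrt{Lb/P}$. ∎

### E Proof of Lemma 1

Associate with a field the matrix $X$ with entries $X_{ij}=\langle a_i,a_j\rangle/(n\sqrt{L_iL_j})$. Fields with $|a|\le1$ give exactly the matrices $X\succeq0$ with $\mathrm{tr}\,X\le1$. If $A(\theta)$ is the matrix inside $\lambda_{\max}$ in (2), then

$$\mathbb E\Big\|\frac1n\sum_i(\theta_{U_t})_ia_i-\bar a\Big\|^2=\frac1n\mathrm{tr}\,(XA(\theta)).$$

This is convex in $\theta$ and linear in $X$, and $X$ ranges over a compact convex set. Sion's minimax theorem lets us exchange the infimum and the maximum. Maximizing over $X$ first gives (2), whose objective is coercive in the weights of the sets that have positive probability. Minimizing over $\theta$ first gives $R_t(a)$. ∎

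### F Proof of Lemma 2

Let $t_*$ attain the maximum in (2), and put $s=\lceil t_*/2\rceil$ and $t=\lfloor t_*/2\rfloor$. Both $s+1$ and $t+1$ are at least $(t_*+1)/2$. By maximality, $\rho_s\le4\rho_{t_*}$.

Choose a field with $|a|\le1$ and $R_{t_*}(a)=\rho_{t_*}$. Let $y$ be the projection of $\bar a$ onto $\mathrm{span}\{a_i:i\in U_s\}$, and define the random field $a_i'=a_i-(L_i/\bar L)y$. Then

$$\bar a'=\bar a-y,\qquad|a'|^2=|a|^2-\|y\|^2/\bar L\le1,\qquad\mathbb E\|\bar a'\|^2=R_s(a)\le4\rho_{t_*}.$$

Take any combination of the $a'_i$ with $i\in S_{s+1}\cup\dots\cup S_{t_*}$. Adding $y$ to it gives a vector in $\mathrm{span}\{a_i:i\in U_{t_*}\}$. These later sets are independent of $a'$, so $\mathbb ER_t(a')\ge\rho_{t_*}$. Some realization therefore satisfies

$$R_t(a')\ge\|\bar a'\|^2/8+\rho_{t_*}/2.$$

Since $R_t(a')\le\|\bar a'\|^2$, it has $\|\bar a'\|^2\ge4\rho_{t_*}/7$. Hence $(t+1)^2\|\bar a'\|^2\ge\Gamma^2/7$. ∎

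### G Proof of Lemma 3

**The instance.** Put $u_i=\sqrt{L_i}\,a_i/(4\|a_i\|)$, with $u_i=0$ if $a_i=0$. Put also $\beta_i=\|a_i\|/\sqrt{L_i}$ and $\delta=\|\bar a\|/4$. Then $\frac1n\sum_i\beta_iu_i=\delta v$. Define $\phi>0$ by

$$2\delta\sinh\phi=\sqrt\mu\,(1+|a|^2),$$

so that $\phi\le\sqrt\mu/\delta$. Set

$$w=e^{-\phi}v,\qquad\alpha_i=\langle u_i,w\rangle+\sqrt\mu\,\beta_i,\qquad\gamma=\frac{\sqrt\mu}n\sum_i\alpha_i\beta_i=\sqrt\mu\,\delta e^{-\phi}+\mu|a|^2.$$

For $y\in E^{\otimes r}$, let $y[u]$ be the contraction of its last factor with $u$. Thus $(y'\otimes u')[u]=\langle u',u\rangle y'$. For $x=(x_1,\dots,x_T)$, with the constant $x_0=1$, define

$$f_i(x)=\frac12\sum_{r=1}^T\|s_{i,r}\|^2+\frac\mu2\|x\|^2+\frac{\gamma L_i}{2\bar L}\|x_T\|^2,\qquad s_{i,r}=x_r[u_i]-\alpha_ix_{r-1}.$$

**The constants.** The hypotheses give $\|u_i\|\le\sqrt{L_i}/4$, $|\alpha_i|\le\sqrt{L_i}/2$ and $0<\gamma\le\bar L/8$. So $f_i$ is $\mu$-strongly convex, and its Hessian has norm at most $(9/16+1/16+1/8)L_i\le L_i$. Also $f(0)-f^*\le f(0)=\frac1{2n}\sum_i\alpha_i^2\le\bar L/8$.

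**The minimizer.** Block $r$ of $\nabla f_i(x)$ equals

$$s_{i,r}\otimes u_i+\mu x_r+\begin{cases}-\alpha_is_{i,r+1},&r<T,\\(\gamma L_i/\bar L)\,x_T,&r=T.\end{cases}\tag{8}$$

At $x_r=w^{\otimes r}$ we have $s_{i,r}=-\sqrt\mu\,\beta_iw^{\otimes(r-1)}$. In both cases the average of (8) over $i$ is

$$w^{\otimes(r-1)}\otimes\big((\mu+\gamma)w-\sqrt\mu\,\delta v\big).$$

This vanishes, because the definition of $\phi$ gives $\mu+\gamma=\sqrt\mu\,\delta e^\phi$. Hence $x_r^*=w^{\otimes r}$.

**The reachable vectors.** We show by induction on $k$ that $\mathcal K_k\subseteq\bigoplus_rW^r_{0,k}$. Suppose $x_r\in W^r_{0,k-1}$ for all $r$. Contraction deletes the last factor of each generator, so $s_{i,r}\in W^{r-1}_{0,k-1}$. For $i\in S_k$, every term of (8) then lies in $W^r_{0,k}$. ∎

### H Proof of Lemma 4

Let $N_l$ be the orthogonal complement of $W^1_{0,l-1}$ in $W^1_{0,l}$, and put $p_l=\mathbb E\|P_{N_l}v\|^2$. Then $\sum_lp_l\le1$ and $\sum_{l\le t}p_l=1-R_t(a)/\|\bar a\|^2\le15/16$. Hence

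$$\sum_{l\ge1}p_l\,2^{-l/(t+1)}\le\frac{31}{32}.\tag{9}$$

A generator of $W^r_{0,K}$ has the form $a_i\otimes y$ with $i\in S_k$ and $y\in W^{r-1}_{k,K}$. Here $a_i\in N_1\oplus\dots\oplus N_k$, and $y\in W^{r-1}_{l,K}$ for every $l\le k$. Therefore

$$W^r_{0,K}\subseteq\bigoplus_{l=1}^KN_l\otimes W^{r-1}_{l,K},$$

and this sum is orthogonal.

The space $N_l$ depends only on $S_1,\dots,S_l$. The space $W^{r-1}_{l,K}$ is independent of these sets and is distributed as $W^{r-1}_{0,K-l}$. So $g_r(K)=\mathbb E\|P_{W^r_{0,K}}v^{\otimes r}\|^2$ satisfies

$$g_0(K)=1,\qquad g_r(K)\le\sum_{l=1}^Kp_l\,g_{r-1}(K-l).$$

Induction on $r$ with (9) gives $g_r(K)\le2^{K/(t+1)}(31/32)^r$. ∎

### I Proof of Lemma 5

Up to constants, write $f_i(x)=\frac12x^\top A_ix-b_i^\top x$ on $\mathbb R^d$. Let $Q$ bound the number of points that the method chooses, including its output, and take $m>8dQ$. On $\mathbb R^{d\times m}$ define

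$$\tilde f_i(X)=\tfrac12\mathrm{tr}(X^\top A_iX)-b_i^\top Xe_1.$$

The average has minimizer $x^*e_1^\top$, with the same constants and initial gap as before. Run the method on the functions $\tilde f_i\circ O$, where $O$ is a uniformly random orthogonal map of $\mathbb R^{d\times m}$.

We reveal $O$ only as it is needed. Suppose it has been fixed on a subspace $V$. Its restriction to $V^\perp$ is then a uniform isometry onto $(OV)^\perp$. There are two kinds of extension.

- For a query or output $x\notin V$, map the unit vector along $P_{V^\perp}x$ to the unit vector along $P_{(OV)^\perp}\zeta$, where $\zeta$ is a new standard Gaussian matrix. This adds $\zeta$ to the span $OV$.
- To return $O^\top g$ for a gradient $g$ of $\tilde f_i$, extend the inverse map in the same way. This adds $g$ to $OV$.

In each iteration we process all queries before any gradient. Function values need no further extension.

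Let $Z\subseteq\mathbb R^m$ be the span of the rows of $Q$ independent Gaussian matrices, drawn in advance for the first kind of extension. If the rows of $Y$ lie in $Z$, then

$$\nabla\tilde f_i(ye_1^\top+Y)=\nabla f_i(y)e_1^\top+A_iY,$$

and the rows of $A_iY$ also lie in $Z$. By induction over iterations, $O\hat x=ye_1^\top+Y$ for some $y\in\mathcal K_K$ and some $Y$ with rows in $Z$. Multiplying on the right by $P_{Z^\perp}$ gives

$$\|O\hat x-x^*e_1^\top\|_F^2\ge\mathrm{dist}^2(x^*,\mathcal K_K)\,\|P_{Z^\perp}e_1\|^2.$$

Since $\mathbb E\|P_Ze_1\|^2\le dQ/m<1/8$, the last factor is at least $1/2$ with probability greater than $3/4$. So the right side is at least $\sigma^2/2$ with probability greater than $1/2$. This holds on average over $O$, and hence for some fixed $O$. ∎
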